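# Realizing Monotone Contractions by Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafarpour and Coogan showed that the pessimistic value iteration of an interval Markov decision process (IMDP) is monotone and contracting in the $\ell_\infty$-norm. We prove a quantitative converse. Every monotone contraction on $[0,1]^n$ is reproduced within error $\varepsilon$ by two value iterations of an IMDP whose auxiliary states start at zero. For fixed $n$, the number of states required in the worst case is $\Theta(\varepsilon^{-n/(n+1)})$. For maps that are monotone with a fixed positive margin, and any fixed number $k\ge2$ of iterations, it is $\Theta(\varepsilon^{-n/((2k-3)n+1)})$. The lower bounds allow arbitrary compact action spaces. The upper bounds use only affine transition bounds and strongly concave rewards on a simplex. Finally, we show that for $k\ge 3$ and $n\ge4k-4$, removing the margin strictly increases the exponent.

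## I. Introduction

*Motivation and Problem Statement.* In an IMDP, a controller selects an action and an adversary then selects transition probabilities from prescribed intervals [2]. For continuous action spaces, Delimpaltadakis et al. [3] reduced each pessimistic Bellman update to finitely many maximization problems. Jafarpour and Coogan [1] treated the value iteration as a dynamical system and proved that it is monotone and contracting [1, Theorems 3.2 and 3.5]. They then used these two properties to study *action-space relaxations*, which are IMDPs with concave rewards and concave/convex transition bounds.

It is natural to ask whether this description can be strengthened. Intervals are very special uncertainty sets, since the adversary needs to know only the order of the current values. Relaxations are more special still. We therefore ask which monotone contractions can be observed on a subset of the states of an IMDP, and how many states this takes.

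For general zero-sum games, the qualitative answer is classical: monotone nonexpansive maps have max–min representations [4], [5], [6]. Those representations attach arbitrary payoffs or transition laws to the adversary's moves, which intervals cannot do directly. Discretizing them gives a two-step IMDP with $O(1/\varepsilon)$ states. Trade-offs between depth and size have been studied for neural networks [7], [8], as has approximation under a Lipschitz constraint [9]. Lower bounds that count parameters or affine pieces do not apply here, because a single state can have arbitrarily many of both. We know of no earlier bounds that determine the required number of states.

*Contributions.* Put
$$
\nu_k=(2k-3)n+1,\qquad \alpha_k=n/\nu_k .
$$
First, we identify a further property of interval value iterations. With $N$ states and any finite number of actions, the total concave curvature of the $k$th iterate, suitably measured, is $O(N^{\nu_k})$ (Theorem 3.2). It follows that $\Omega(\varepsilon^{-\alpha_k})$ states are needed in the worst case, whatever the compact action space (Theorem 4.2).

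Second, for fixed $n$ and $k$ we give a matching construction (Theorem 4.5). It covers all monotone contractions when $k=2$, and those with a positive margin when $k\ge3$. The IMDPs constructed are their own action-space relaxations and satisfy the regularity assumption of [1]. Hence the two-step maps of relaxed IMDPs are dense in the monotone contractions. In this sense, the description in [1] cannot be improved without reference to the number of states.

Third, we show that the margin cannot be omitted when $k\ge3$ and $n\ge4k-4$ (Theorem 4.8).

## II. Notations and Mathematical Preliminary

A map $F$ is *monotone* if $x\le y$ implies $F(x)\le F(y)$. Lipschitz constants refer to the $\ell_\infty$-norm. We write $\mathbf 1$ for the all-ones vector, $t_+=\max(t,0)$, and $\partial h$ for the subdifferential of a convex function $h$. Let
$$
X=[0,1]^n,\qquad U=\{x\mid 1>x_1>\dots>x_n>0\}.
$$
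For $x\in X$, we set $x_0=0$ and $\bar x=\frac1{n+1}\sum_{i=0}^n x_i$. We use two published results.

- **Rogers–Shephard [11].** Every compact convex $K\subset\mathbb R^n$ satisfies $\operatorname{vol}(K-K)\le4^n\operatorname{vol}(K)$.
- **Bronshtein [12].** On a fixed cube in $\mathbb R^n$, the convex 1-Lipschitz functions bounded by 1 can be covered by $\exp(O(\delta^{-n/2}))$ uniform balls of radius $\delta$.

An IMDP has a finite state set $S$ with $N=|S|$, a compact action space $A$, and a discount factor $\gamma\in(0,1)$. Its lower reward $R(s,a)$ and transition bounds $\underline P(s',s,a)\le\overline P(s',s,a)$ are continuous in $a$. The set $\Delta_{s,a}$ of probability vectors between these bounds is assumed nonempty. The *pessimistic Bellman operator* is
$$
\mathsf G(w)(s)=\max_{a\in A}\{R(s,a)+\gamma\,\Omega_{s,a}(w)\},\qquad \Omega_{s,a}(w)=\min_{p\in\Delta_{s,a}}p\cdot w .
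$$
It is monotone and $\gamma$-Lipschitz, and $\mathsf G(w+t\mathbf 1)=\mathsf G(w)+\gamma t\mathbf 1$. We recall two facts about the inner minimization [2], [3].

**(F1)** A minimizer is obtained by starting from the lower bounds and filling the states in increasing order of $w$. Thus $\Omega_{s,a}$ is linear on each *order cone* $\{w\mid w_{s_1}\ge\dots\ge w_{s_N}\}$.

**(F2)** Let $\tau$ be a Lagrange multiplier for the constraint $\sum_{s'} p_{s'}=1$. Every minimizer equals the lower bound where $w_{s'}>\tau$ and the upper bound where $w_{s'}<\tau$.

We call the states $1,\dots,n$ *visible*. We write $w^j(x)=\mathsf G^j(x,0)$ for the $j$th value iterate when the visible states start at $x$ and all other states start at zero.

## III. Curvature of Interval Value Iterations

In this section, we bound how far the value iterates can be from convex. Differences of convex functions are closed under composition [13]. For IMDPs, a single convex correction works for all actions at once.

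**Proposition 3.1 (Convexification).** *Consider an IMDP with $N$ states, and let $H(w)=\sum_{\{s,s'\}}\max(w_s,w_{s'})$, summed over pairs of distinct states. Then:*

*(i) for every state $s$, the function $\mathsf G(\cdot)(s)+H$ is convex and monotone;*

*(ii) for every $j\ge1$, there is a convex $(N^{2(j-1)}-1)$-Lipschitz function $h_j$ on $U$ such that $w^j_s+h_j$ is convex on $U$ for every $s$.*

*Proof.* Regarding part (i), fix one of the functions $\Omega=\Omega_{s,a}$. Both $\Omega$ and $H$ are linear on order cones. Cross a wall between adjacent cones, from $w_u<w_v$ to $w_u>w_v$. The gradient of $H$ changes by $e_u-e_v$. By continuity, the gradient of $\Omega$ changes by a multiple of $e_u-e_v$. The coefficient lies in $[-1,1]$, because both gradients are probability vectors.

Hence the gradient of $\gamma\Omega+H$ changes by a nonnegative multiple of $e_u-e_v$. This function is therefore convex on generic segments, and everywhere by continuity. It is also monotone. Adding rewards and maximizing over $a$ preserves both properties.

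Regarding part (ii), the vectors $(x,0)$ with $x\in U$ lie in one order cone. So every $w^1_s$ is convex on $U$, and we take $h_1=0$. Given $h_j$, put
$$
g=w^j+h_j\mathbf 1,\qquad h_{j+1}=\gamma h_j+H(g).
$$
Then $h_{j+1}$ is convex, and $w^{j+1}_s+h_{j+1}=\mathsf G(g)(s)+H(g)$ is convex by part (i). With $L=N^{2(j-1)}$, the Lipschitz constant of $h_{j+1}$ is at most $L-1+\binom N2L\le N^2L-1$. ∎

For a continuous piecewise affine $f:U\to\mathbb R$, let $Q_f(x)$ be the set of slopes $q$ for which $x$ is a local maximizer of $y\mapsto f(y)-q\cdot y$. Following Alexandrov's idea of measuring curvature by volumes of slopes, we define the *peak mass*
$$
\operatorname{peak}(f)=\sum_{x\in U}\operatorname{vol}Q_f(x).
$$

**Theorem 3.2 (Peak mass of value iterates).** *Consider an IMDP with $N$ states and finitely many actions. For $k\ge2$, every coordinate $f$ of $w^k$ satisfies*
$$
\operatorname{peak}(f)\le(16(n+1))^nN^{\nu_k}.
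$$

*Proof.* Put $L=N^{2(k-2)}$, $h=h_{k-1}$, and $g_s=w^{k-1}_s+h$. For each nonempty $K\subseteq S$ with $|K|\le n+1$, define
$$
\Phi_K=h+\max_{s\in K}g_s .
$$
There are at most $N^{n+1}$ such functions, each convex and $2L$-Lipschitz. We charge every peak to one of them.

Fix $x\in U$, an action that is optimal in the last update at $x$, and subgradients $\xi_s\in\partial g_s(x)$. Let $R$ and $\Omega$ belong to this action, and let $P^*$ be the set of minimizers for $\Omega(g(x))$. Monotonicity gives
$$
f(x+y)\ge R+\gamma\,\Omega\big((g_s(x)+\xi_s\cdot y)_{s\in S}\big)-\gamma h(x+y),
$$
with equality at $y=0$. Define the compact convex set
$$
Z=\Big\{\sum_sp_s\xi_s\;\Big|\;p\in P^*\Big\}-\partial h(x).
$$
Taking directional derivatives, every $q\in Q_f(x)$ satisfies $q\cdot y\ge\gamma\min_{\zeta\in Z}\zeta\cdot y$ for all $y$. By separation, $Q_f(x)\subseteq\gamma Z$.

By (F2), the members of $P^*$ agree outside a set $I$ on which $g_s(x)$ is constant. If $P^*$ is a singleton, we let $I$ be any single state. Put $\Gamma=\operatorname{conv}\{\xi_s\mid s\in I\}$. The difference of two members of $P^*$ is supported on $I$, has sum zero, and has $\ell_1$-norm at most 2. Therefore
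$$
Z-Z\subseteq(\Gamma-\Gamma)+(\partial h(x)-\partial h(x)).
$$

Choose $K\subseteq I$ so that $\Sigma=\operatorname{conv}\{\xi_s\mid s\in K\}$ is a simplex of maximal volume in the affine hull of $\Gamma$. By Cramer's rule, points of $\Gamma$ have barycentric coordinates in $[-1,1]$. Hence $\Gamma-\Gamma\subseteq(n+1)(\Sigma-\Sigma)$. Since the functions $g_s$, $s\in K$, are tied at $x$, we also have $\Sigma+\partial h(x)\subseteq\partial\Phi_K(x)$. Thus
$$
Z-Z\subseteq(n+1)\big(\partial\Phi_K(x)-\partial\Phi_K(x)\big),
$$
and the Rogers–Shephard inequality gives
$$
\operatorname{vol}Q_f(x)\le(4(n+1))^n\operatorname{vol}\partial\Phi_K(x).
$$

For fixed $K$, the subdifferentials at distinct points have disjoint interiors and lie in $[-2L,2L]^n$. Summing over $x$ and $K$ yields $\operatorname{peak}(f)\le(4(n+1))^nN^{n+1}(4L)^n$, as claimed. ∎

## IV. Realization of Monotone Contractions

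Fix $n\ge1$ and $\lambda\in(0,1)$. For $\theta\in[0,1)$, let $\mathcal T_\theta$ be the set of maps $T:X\to\mathbb R^n$ of the form
$$
T(x)=\lambda\big(\theta\bar x\mathbf 1+(1-\theta)F(x)\big),\qquad F\text{ monotone and 1-Lipschitz}.
$$
We call $\theta$ the *margin*. The set $\mathcal T_0$ consists of all monotone contractions with rate $\lambda$, and it contains every $\mathcal T_\theta$. A $C^1$ map on $X$ whose Jacobian has positive entries and row sums below $\lambda$ has a positive margin.

**Definition 4.1 (Realization).** An IMDP is a *$(k,\varepsilon)$-realization* of $T$ if $|w^k_i(x)-T_i(x)|\le\varepsilon$ for every $x\in X$ and every visible state $i$. We denote by $N_k(\theta,\varepsilon)$ the least $N$ such that every $T\in\mathcal T_\theta$ has a $(k,\varepsilon)$-realization with at most $N$ states.

Since $w^1$ is convex on $U$, one step cannot approximate all of $\mathcal T_\theta$, however many states are used. The same obstruction applies to any number of optimistic steps, because the optimistic operator is convex and monotone. We therefore consider pessimistic iterations with $k\ge2$.

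### A. A lower bound

**Theorem 4.2 (Necessary number of states).** *For every $\theta\in[0,1)$, there is $c=c(n,\lambda,\theta)>0$ such that*
$$
N_k(\theta,\varepsilon)\ge c\,\varepsilon^{-\alpha_k}\qquad\text{for all }k\ge2\text{ and }\varepsilon\in(0,1).
$$

*Proof.* It suffices to treat small $\varepsilon$. Put $\beta=(n+1)^{-2}$, $b=\lambda(1-\theta)\beta$, and $\rho=10\varepsilon/b$. Choose $\Omega(\rho^{-n})$ disjoint closed Euclidean balls in $U$, with radius $\rho$ and centers $z_m$. Define
$$
\chi(x)=\sum_m(\rho-\|x-z_m\|_2)_+ .
$$
The partial derivatives of $\bar x+\beta\chi$ are nonnegative and sum to at most one, almost everywhere. Hence $T=(\lambda\bar x+b\chi)\mathbf 1$ belongs to $\mathcal T_\theta$.

Take a $(k,\varepsilon)$-realization of $T$ with $N$ states. Choose a finite $\varepsilon/(2k)$-net of $\{w^j(x)\mid x\in X,\ 0\le j<k\}$, and retain one optimal action for each state and net point. This changes $\mathsf G$ by at most $\varepsilon/k$ on that set. We obtain a $(k,2\varepsilon)$-realization with finitely many actions. Let $f=w^k_1$ be its first output.

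Let $q$ be within Euclidean distance $b/2$ of the gradient of $\lambda\bar x$. The value of $f(x)-q\cdot x$ at $z_m$ exceeds its values on the surrounding sphere by at least $b\rho/2-4\varepsilon>0$. So every ball contains a local maximizer.

Fix a finite polyhedral subdivision on whose cells $f$ is affine. A local maximizer in the relative interior of a positive-dimensional face confines $q$ to a hyperplane determined by that face. Thus, for almost every $q$, all local maximizers are vertices. Each ball therefore contributes at least the volume of a ball of radius $b/2$ to the peak mass.

Consequently $\operatorname{peak}(f)=\Omega(\varepsilon^{-n})$. Theorem 3.2 gives $N^{\nu_k}\ge c\,\varepsilon^{-n}$, with $c\le1$ independent of $k$. Taking roots completes the proof. ∎

### B. A matching construction

We build the IMDP from a *circuit* with $k$ layers of functions on $X$. A function in layer 1 is a convex combination of $x_0,\dots,x_n$ plus a constant. A function in a later layer is a *max–min gate*
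$$
\max_{a}\Big\{r_a+\min_{g\in I_a}g\Big\}, \tag{1}
$$
where the maximum is finite and each $I_a$ is a nonempty subset of the preceding layer. By a *shift* of a function we mean that function plus a constant. The constant $r_a$ costs nothing, whereas each shift used inside a minimum costs one function in the preceding layer.

The first lemma exploits the free constant. It is a version of the small universal sets of Alon, Bukh, and Sudakov [10].

**Lemma 4.3 (Sharing shifts).** *Let $d\ge2$ be an integer and $M=d^{n+1}$. There is a set $E\subset\mathbb Z$ of size at most $(n+1)(2d)^n$ with the following property. For all $m_0,\dots,m_n\in\{0,\dots,M-1\}$, some $\mu\in\{0,\dots,M-1\}$ satisfies $m_i-\mu\in E$ for every $i$.*

*Proof.* Let $E$ consist of the sums $\sum_{j=0}^nc_jd^j$ with integers $|c_j|<d$, at least one of which is zero. Choose the $i$th base-$d$ digit of $\mu$ to be the $i$th digit of $m_i$. ∎

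Next we generate sawtooth functions, as in [7], [8], but with slopes that probabilities can produce. Put $\delta_j=2^{1-j}$ for $j\ge0$. Let $\psi_j$ have period $6(n+1)\delta_j$, with
$$
\psi_j(t)=\begin{cases}t,&-6\delta_j\le t\le0,\\-t/n,&0\le t\le6n\delta_j.\end{cases}
$$
This is the smallest function with slopes in $[-1/n,1]$ that vanishes at all multiples of its period. For $0\le i\le n$, let $t_i(x)=1+x_i-\bar x\in[0,2]$, and define
$$
\mathcal W_j=\{\,x\mapsto\bar x+\psi_j(t_i(x)-b)\mid 0\le i\le n,\ b\in\delta_j\mathbb Z\,\}.
$$
By periodicity, $|\mathcal W_j|\le6(n+1)^2$.

**Lemma 4.4 (Refining a sawtooth).** *Let $r=2^e$ with an integer $e\ge1$. Then:*

*(i) every shift of a member of $\mathcal W_0$ is admissible in layer 1;*

*(ii) for every $j$, there is a set $\mathcal W_j^+$ of at most $2r|\mathcal W_j|$ shifts of members of $\mathcal W_j$ such that, for $j<j'\le j+2e$, every member of $\mathcal W_{j'}$ is a max–min gate over $\mathcal W_j^+$.*

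*Proof.* Regarding part (i), the breakpoints of $\psi_0(\cdot-b)$ lie in $2\mathbb Z$, so this function is affine on $[0,2]$. Up to a constant, each member of $\mathcal W_0$ is therefore $x_i$ or $\frac1n\sum_{l\ne i}x_l$.

Regarding part (ii), put $\delta=\delta_j$. Write any $y\in(\delta/r^2)\mathbb Z$ as $y=b+\sigma$, with $b\in\delta\mathbb Z$ and $0\le\sigma<\delta$. Define
$$
\phi_y(t)=\min\{\psi_j(t-b-\delta)+\delta-\sigma,\ \ \psi_j(t-b)+\sigma/n\}. \tag{2}
$$
Both entries vanish at $y$, have the period of $\psi_j$, and have slopes in $[-1/n,1]$. Hence $\phi_y(t)\ge\psi_j(t-y)$.

The first entry gives equality for $t-y\in[-5\delta,0]$, and the second for $t-y\in[0,(6n-1)\delta]$. The rest of a period lies within $\delta$ of a minimum of $\psi_j(\cdot-y)$, and there $\phi_y(t)\le\psi_j(t-y)+2\delta\le-3\delta$. Since $\psi_{j'}\ge\max(\psi_j,-3\delta)$, we obtain
$$
\psi_j(t-y)\le\phi_y(t)\le\psi_{j'}(t-y).
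$$
Given $b'\in\delta_{j'}\mathbb Z$, maximize over $y\in b'+6(n+1)\delta_{j'}\mathbb Z$. These points lie in $(\delta/r^2)\mathbb Z$ and are finite in number modulo the period of $\psi_j$. Both outer expressions have maximum $\psi_{j'}(t-b')$, so $\max_y\phi_y(t)=\psi_{j'}(t-b')$.

It remains to count shifts. Write $\sigma=\sigma_1+\sigma_2$, with $\sigma_l\in(\delta/r^l)\{0,\dots,r-1\}$. After taking $\sigma_1/n-\sigma_2$ outside the minimum in (2), the two remaining constants are
$$
\delta-(1+1/n)\sigma_1\qquad\text{and}\qquad(1+1/n)\sigma_2 .
$$
They take at most $2r$ values altogether. Substituting $t=t_i(x)$ and adding $\bar x$ completes the proof. ∎

**Theorem 4.5 (Realization by relaxed IMDPs).** *Let $k\ge2$, $\varepsilon\in(0,1)$, and $T\in\mathcal T_\theta$, where $\theta>0$ if $k\ge3$. There is a $(k,\varepsilon)$-realization of $T$ with $\gamma=\lambda^{1/k}$ such that:*

*(i) for a constant $C=C(n)$, its number of states is at most $C\varepsilon^{-n/(n+1)}$ if $k=2$, and at most*
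$$
C\Big(k^2\varepsilon^{-\alpha_k}+\frac{k+\log(1/\varepsilon)}{\theta}\Big)\qquad\text{if }k\ge3;
$$

*(ii) its action space is a simplex, its transition bounds are affine, and its rewards are strongly concave quadratics;*

*(iii) if $T(X)\subseteq[\varepsilon,1-\varepsilon]^n$, then $|w_i^{km}(x)-(T^m(x))_i|\le\varepsilon/(1-\lambda)$ for all $m\ge0$, all $x\in X$, and all visible $i$.*

*Proof.* Regarding part (i), let $d$ be the least power of two with $d^{\nu_k}\ge6/\varepsilon$. Put
$$
r=d^n=2^e,\qquad J=2e(k-2),\qquad M=d^{n+1},\qquad\eta=\delta_J/M=2d^{-\nu_k}\le\varepsilon/3 .
$$

*The first $k-1$ layers.* For $1\le\ell\le k-2$, layer $\ell$ contains $\mathcal W_0,\dots,\mathcal W_{2e(\ell-1)}$ and $\mathcal W^+_{2e(\ell-1)}$. With $E$ from Lemma 4.3, layer $k-1$ contains:

- the shifts of members of $\mathcal W_J$ by elements of $\eta E$;
- for each $j<J$, the shifts of members of $\mathcal W_j$ by multiples of $\theta\delta_j$ in $[-\delta_j,2\delta_j]$.

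These layers are admissible by Lemma 4.4, since a gate can also copy and shift a function. They contain $O(k(J+r)+J/\theta)$ functions, with constants depending only on $n$. When $k=2$ we have $J=0$, and the term $J/\theta$ is absent. The count in part (i) follows from
$$
r=O(\varepsilon^{-\alpha_k}),\qquad J\le2kr,\qquad J\le\nu_k+\log_2(6/\varepsilon).
$$

*The last layer.* Let $f$ be a coordinate of $T/\lambda$. Comparing $x$ and $z$ with their componentwise minimum shows that every monotone 1-Lipschitz scalar function $F$ satisfies
$$
F(x)\ge F(z)+\min_{0\le i\le n}(x_i-z_i). \tag{3}
$$
Therefore
$$
f(x)\ge f(z)-\bar z+\bar x-(1-\theta)D,\qquad D=\max_i\,(t_i(z)-t_i(x)). \tag{4}
$$
Here $D\in[0,2]$, because $\sum_it_i$ is constant.

Fix $z\in X$. For $0\le i\le n$ and $0\le j\le J$, choose $\sigma_{ij}\in[0,\delta_j)$ with $t_i(z)+\sigma_{ij}\in\delta_j\mathbb Z$. The function
$$
g_{ij}(x)=\bar x+\psi_j(t_i(x)-t_i(z)-\sigma_{ij})
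$$
belongs to $\mathcal W_j$, and
$$
g_{ij}(x)+\sigma_{ij}=\bar x+t_i(x)-t_i(z)\qquad\text{if }0\le t_i(z)-t_i(x)\le5\delta_j. \tag{5}
$$
Apply Lemma 4.3 to $m_i=\lfloor\sigma_{iJ}/\eta\rfloor$ to obtain $\mu$. Set $\hat\sigma_{iJ}=\eta m_i$. For $j<J$, let $\hat\sigma_{ij}$ be the least element of $\eta\mu+\theta\delta_j\mathbb Z$ that is at least $\sigma_{ij}$. Every function $g_{ij}+\hat\sigma_{ij}-\eta\mu$ lies in layer $k-1$. Hence
$$
f_z=f(z)-\bar z+\min_{i,j}\,(g_{ij}+\hat\sigma_{ij})
$$
is an admissible term in (1). By (5), $f_z(z)\ge f(z)-\eta$.

We claim that $f_z\le f$. Given $x$, let $i$ attain $D$, and let $j\le J$ be the largest index with $D\le5\delta_j$. If $j=J$, then $\hat\sigma_{ij}\le\sigma_{ij}$. Otherwise $D>\delta_j$, so $\hat\sigma_{ij}\le\sigma_{ij}+\theta D$. In both cases, (5) and (4) give
$$
f_z(x)\le f(z)-\bar z+\bar x-(1-\theta)D\le f(x).
$$
Let the output gate be $\max_zf_z$, with $z$ ranging over a finite $\eta$-net of $X$. Both $f$ and this gate are 1-Lipschitz, so the gate lies between $f-3\eta$ and $f$.

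*The IMDP.* Create one state for each function in the circuit, and identify the $n$ outputs with the visible states. Add an absorbing state $0$ with reward zero. A state in layer 1 moves to $\{0,\dots,n\}$ according to its convex combination and earns $\gamma$ times its constant. At a gate (1) in layer $\ell$, action $a$ has reward $\gamma^\ell r_a$, intervals $[0,1]$ on $I_a$, and intervals $\{0\}$ elsewhere.

By induction, after $\ell$ iterations a state in layer $\ell$ has value $\gamma^\ell$ times its function. This IMDP realizes $T$ with error at most $\lambda\varepsilon$.

Regarding part (ii), repeat actions so that all states share one finite action set. Extend the rewards and transition bounds affinely to the simplex over this set. Against a mixed action, the adversary may use the corresponding mixture of its best responses to the pure actions. So no mixed action is better than the best pure action, and $\mathsf G$ is unchanged.

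Now subtract $\kappa\|a-a^0\|_2^2$ from all rewards, where $a^0$ is a vertex and $\kappa=(1-\lambda)\varepsilon/(2k)$. This changes $w^k$ by at most $(1-\lambda)\varepsilon$.

Regarding part (iii), state $0$ keeps the value zero. The visible values after $k$ steps depend only on the earlier visible values and on state $0$. They are therefore given by a fixed map that is within $\varepsilon$ of $T$ and sends $X$ into $X$. The errors $E_m$ after $km$ steps satisfy $E_0=0$ and $E_{m+1}\le\lambda E_m+\varepsilon$, which proves the bound. ∎

**Remark 4.6.**

(i) *(Sharpness).* For fixed $n,\lambda,k,\theta$, Theorems 4.2 and 4.5 give
$$
N_k(\theta,\varepsilon)=\Theta(\varepsilon^{-\alpha_k})\qquad\text{whenever }k=2\text{ or }\theta>0 .
$$
Applying the finite-action construction to the maps in Theorem 4.2 shows that the exponent in Theorem 3.2 is also optimal. For fixed $\theta>0$, taking $k$ of order $\log(1/\varepsilon)$ gives $O(\log^2(1/\varepsilon))$ states.

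(ii) *(Comparison with the literature).* The IMDP of Theorem 4.5 is its own relaxation in the sense of [1, Definition 4.1], and it satisfies [1, Assumption 4.4]. Thus $\mathcal T_0$ is exactly the uniform closure of the visible two-step maps of such IMDPs with discount $\sqrt\lambda$. We do not use the concavity in the action asserted in [1, Theorem 4.2(ii)], which fails in general. For example, values $(1,0,0)$, zero lower bounds, and upper bounds $(1,a,a)$ give $\Omega=(1-2a)_+$.

(iii) *(The role of intervals).* With arbitrary polytopes as uncertainty sets, $3n+1$ states realize every $T\in\mathcal T_0$ exactly in two steps. Let layer 1 hold $x_i$ and $x_i-1$ for $1\le i\le n$. For the action $z\in X$, let the adversary choose state $0$ or one of the mixtures with value $x_i-z_i$. Maximizing (3) over $z$ recovers $T$; this is the classical representation [5], [6]. The growth in Theorem 4.2 is therefore a cost of using intervals.

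### C. The role of the margin

A map without margin can rise abruptly in one variable and then remain constant. The next lemma shows that an interval update can do this only where two values nearly coincide.

**Lemma 4.7 (Locating a step).** *Let $\Omega=\Omega_{s,a}$, $B\ge1$, $\rho>0$, and $w\le w'\le w''$. Suppose that*
$$
\|w'-w\|_\infty\le\rho,\qquad\Omega(w')-\Omega(w)\ge\rho/B,\qquad\Omega(w'')-\Omega(w')\le2\rho .
$$
*Then there are states $u,v$ with $w'_u-w_u\ge\rho/(2B)$ and $|w'_u-w''_v|\le32B\rho$.*

*Proof.* Let $p,p',p''$ be minimizers at $w,w',w''$, and put $I=\{u\mid w'_u-w_u\ge\rho/(2B)\}$. The hypotheses give
$$
p\cdot(w'-w)\ge\rho/B,\qquad p''\cdot(w''-w')\le2\rho .
$$
The first inequality implies $p(I)\ge1/(2B)$. If $p''(I)\ge1/(4B)$, the second gives some $u\in I$ with $w''_u-w'_u\le8B\rho$, and we take $v=u$.

Otherwise, let $\tau$ be the multiplier in (F2) at $w'$. Every feasible $\hat p$ satisfies
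$$
\hat p\cdot w'-\Omega(w')=\sum_u|\hat p_u-p'_u|\,|w'_u-\tau| .
$$
The left side is at most $\rho$ for $\hat p=p$ and at most $2\rho$ for $\hat p=p''$. Hence $\sum_u|p_u-p''_u|\,|w'_u-\tau|\le3\rho$.

The vector $(p-p'')_+$ has mass at least $1/(4B)$ on $I$, so some $u\in I$ satisfies $|w'_u-\tau|\le12B\rho$. The vector $(p''-p)_+$ also has total mass at least $1/(4B)$, and it is bounded by $p''$. Thus $\sum_v(p''_v-p_v)_+|w''_v-\tau|\le5\rho$, and some $v$ satisfies $|w''_v-\tau|\le20B\rho$. ∎

**Theorem 4.8 (Maps without margin).** *Let $n,k\ge3$. There is $c=c(n,\lambda,k)>0$ such that*
$$
N_k(0,\varepsilon)\ge c\,\varepsilon^{-\frac{n-2}{(2k-4)n+2}}\qquad\text{for all }\varepsilon\in(0,1).
$$
*For $n\ge4k-4$, this exponent is strictly larger than $\alpha_k$.*

*Proof.* Again take $\varepsilon$ small. Put $\beta=(n+1)^{-2}$, $B=3/(\lambda\beta)$, and $\rho=B\varepsilon$. Fix a closed cube $U'\subset U$, and write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$. Choose $y_0<\dots<y_Y$ with spacing $\rho$, and points $z_1,\dots,z_P$ at pairwise Euclidean distance at least $2\rho$. We can arrange that all $(y_l,z_m)$ lie in $U'$, with $Y=\Theta(\varepsilon^{-1})$ and $P=\Theta(\varepsilon^{-(n-1)})$.

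For $\mathbf l\in\{1,\dots,Y\}^P$, define
$$
F^{\mathbf l}(y,z)=\frac{\mathbf 1\cdot z}{n+1}+\beta\sum_{m}\min\{(\rho-\|z-z_m\|_2)_+,\ (y-y_{l_m-1})_+\}.
$$
This function is monotone and 1-Lipschitz. On the line $z=z_m$, the function $\lambda F^{\mathbf l}$ rises by $3\varepsilon$ on $[y_{l_m-1},y_{l_m}]$ and is constant on either side. Suppose that every $\lambda F^{\mathbf l}\mathbf 1$ has a $(k,\varepsilon)$-realization with $N$ states, adding unused states if necessary. For such a realization, write $W=w^{k-1}$.

*Locating the steps.* Fix $m$, put $l=l_m$, and let $w,w',w''$ be the values of $W(\cdot,z_m)$ at $y_{l-1},y_l,y_Y$. Then $w\le w'\le w''$, $\|w'-w\|_\infty\le\rho$, and
$$
\mathsf G(w')(1)-\mathsf G(w)(1)\ge\varepsilon,\qquad\mathsf G(w'')(1)-\mathsf G(w')(1)\le2\varepsilon .
$$
The first inequality forces $\gamma\ge1/B$. Lemma 4.7 therefore applies to an action that is optimal at $w'$. It gives states $u,v$ with
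$$
W_u(y_l,z_m)-W_u(y_{l-1},z_m)\ge\frac{\rho}{2B},\qquad|W_u(y_l,z_m)-W_v(y_Y,z_m)|\le32B\rho. \tag{6}
$$

*Grouping the realizations.* Fix $x^*\in U'$. Partition the realizations into classes so that, within each class:

- the functions $W_u-W_u(x^*)$ agree to within $\rho/(8B)$ on $U'$;
- the numbers $W_u(x^*)-W_v(x^*)$, clipped to $[-4,4]$, agree to within $\rho$.

By Proposition 3.1, each $W_u$ is a difference of convex $L$-Lipschitz functions, where $L=N^{2(k-2)}$. By Bronshtein's theorem, we can choose the partition so that the logarithm of the number of classes is
$$
O\big(N(L/\varepsilon)^{n/2}+N^2\log(1/\varepsilon)\big). \tag{7}
$$

*Counting the targets in one class.* For small $\varepsilon$, (6) implies $|W_u(x^*)-W_v(x^*)|\le3$, so the clipping does not affect this pair. Hence (6) also holds for a fixed representative of the class, with the bounds $\rho/(4B)$ and $34B\rho$. The representative is monotone in $y$. For each $m,u,v$, it therefore admits at most $272B^2+1$ such indices $l$. One class thus realizes at most $(C_0N^2)^P$ of the $Y^P$ targets, where $C_0=272B^2+1$.

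If $C_0N^2>Y/2$, then $N=\Omega(\varepsilon^{-1/2})$, which is stronger than the claim. Otherwise there are at least $2^P$ classes. In this case the second term in (7) is $o(P)$, because $n\ge3$. Therefore $N(L/\varepsilon)^{n/2}=\Omega(\varepsilon^{-(n-1)})$, that is,
$$
N^{(k-2)n+1}=\Omega(\varepsilon^{-(n-2)/2}).
$$
This proves the bound. Its exponent exceeds $\alpha_k$ exactly when $n^2-(4k-5)n-2>0$, which holds for $n\ge4k-4$. ∎

**Example 4.9 (One visible state).** Let $n=1$ and $k=2$. For $z=i/10+j/100$ with $i,j\in\{0,\dots,9\}$,
$$
\min(0,x-z)=-\frac{j}{100}+\min\Big(\frac j{100},\ x-\frac i{10}\Big).
$$
For a monotone 1-Lipschitz $F$, the maximum of $F(z)+\min(0,x-z)$ over these 100 points is within $1/100$ of $F$ on $[0,1]$. Only 20 functions appear inside the minima. Thus 22 states realize any $T\in\mathcal T_0$ with error $\lambda/100$. By Theorem 4.2, no choice of compact action space improves this square-root dependence in two steps.

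## V. Conclusions

Up to arbitrarily small error, two pessimistic value iterations of a relaxed IMDP reproduce any monotone contraction on the visible states. The number of states limits the curvature that the iterates can have. This limit gives the exact growth rate of the state count for two iterations, and for every fixed number $k\ge 2$ of iterations under a positive margin. The exact rate without a margin remains open for $k\ge3$. Our action spaces grow in dimension as the error decreases, and we have not determined the cost of bounding that dimension within the relaxed class.
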